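# DEGAUSS: DEbiasing GAUSS-Order Gradient Extrapolation at a Logarithmic Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Extragradient approximates a line integral of the operator by the one-point Gauss rule. The recent RAMPAGE+ method removes the bias of this rule with one more evaluation, and every realization remains exact on polynomials of degree one. We ask what debiasing costs at degree $k$. Gauss quadrature uses about $k/2$ evaluations, while the known unbiased rules use about $k$. We prove that the optimal number is $k/2+\Theta(\log k)$. The lower bound holds for all estimators, including adaptive and nonlinear ones. The upper bound is attained by a linear rule, DEGAUSS, whose negative weights have vanishing total mass. We also determine the trade-off with that mass: if it is at most $\varepsilon\in[1/k,1]$, the optimal number is $k/2+\Theta(\log k+\log^2(1/\varepsilon))$. The resulting extrapolation method keeps the $\mathcal O(1/T)$ rates for monotone problems, in expectation, with a step size independent of $k$.

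## 1 Introduction

Convex minimization and convex-concave games are instances of the problem of finding $\theta^*$ with $F(\theta^*)=0$, where $F:\mathbb R^p\to\mathbb R^p$ is monotone. The standard explicit method is Extragradient (EG) [2], which moves from $\theta_t$ along $-F(\theta_t-\eta F(\theta_t))$. Luo et al. [1] interpret this operator value as the midpoint approximation of

$$\mathcal I_\gamma=\int_0^1g_t(s)\,ds,\qquad g_t(s)=F\big(\theta_t-2\eta sF(\theta_t)\big).$$

With $u$ uniform on $[0,1]$, they replace it by the unbiased estimate $g_t(u)$ in RAMPAGE, and by $\frac12(g_t(u)+g_t(1-u))$ in RAMPAGE+.

### 1.1 Motivation

The second estimate lowers the variance from $\mathcal O(\eta^2)$ to $\mathcal O(\eta^4)$, because every realization integrates linear functions exactly. The same holds at all orders. Say that a random rule $\bar F_t=\sum_iw_ig_t(s_i)$ has *degree $k$* if it is almost surely exact on polynomials of degree at most $k$. Its *negative mass* is $\sum_i\max(-w_i,0)$.

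**Proposition 1.** *If a rule has degree $k$ and negative mass at most $\varepsilon$, and $\|\nabla^{k+1}F\|\le M$ on the segment, then*

$$\|\bar F_t-\mathcal I_\gamma\|\le\frac{(2+2\varepsilon)M}{(k+1)!}\,\big(\eta\|F(\theta_t)\|\big)^{k+1}.$$

*Conversely, a rule with mean squared error $\mathcal O(\eta^{2k+2})$ for every polynomial $F$ has degree $k$.*

The proof is in Appendix B. Gauss quadrature reaches degree $k$ with $\lceil(k+1)/2\rceil$ nodes, but it is biased. RAMPAGE and RAMPAGE+ use $k+1$ nodes for $k=0,1$, and the unbiased rule of Ermakov and Zolotukhin [4] does so for every $k$. The passage from EG to RAMPAGE+ can therefore be read in two ways. *Does debiasing double the number of evaluations, or does it add one?* We show that neither is true.

### 1.2 Proposed Idea

We start from two Gauss-type rules of degree $k$ whose errors cancel up to degree $3k/2$. Choosing between them at random leaves a bias only at higher frequencies.

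We correct that bias by evaluating $g_t$ at one random point and subtracting a local interpolant. Because the frequencies $k$ and $3k/2$ are well separated, $\mathcal O(\log k)$ interpolation nodes make this correction almost vanish on polynomials of degree $k$. A small perturbation of the main rule then restores exactness. The perturbation creates a new bias, and a geometrically weighted mixture of such constructions removes it completely.

### 1.3 Theoretical Contributions

- **The Price of Debiasing:** An unbiased estimator of degree $k$ exists with $k/2+\mathcal O(\log k)$ evaluations (Theorem 1). No estimator improves the order of the second term (Theorem 2).
- **The Role of Negative Weights:** We find the order of the price for every bound $\varepsilon\in[1/k,1]$ on the negative mass (Theorem 3).
- **Root-Finding and Games:** The resulting method converges at rate $\mathcal O(1/T)$. Its admissible step sizes approach the range $\eta L<(\sqrt{10}-1)/3\approx0.72$ as $k$ grows (Theorem 4).

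## 2 Preliminaries and Problem Formulation

**Estimators and Rules:** An *estimator with $N$ evaluations* draws a random seed, evaluates a continuous $g:[0,1]\to\mathbb R$ at no more than $N$ points, and returns a number. The points may be chosen adaptively, and the output may be nonlinear in the data. The estimator is *unbiased* if its mean is $\int_0^1g$ for every $g$. It has *degree $k$* if, for almost every seed, it is exact on all polynomials of degree at most $k$.

A *rule* is an estimator $g\mapsto\int g\,d\nu$, where $\nu=\sum_iw_i\delta_{s_i}$ is a random signed measure that does not depend on $g$. Rules apply to vector-valued functions coordinatewise.

Let $N(k)$ be the least number of evaluations of an unbiased estimator of degree $k$. Let $N(k,\varepsilon)$ be the same minimum over rules with negative mass at most $\varepsilon$ almost surely. Treating the known value $g_t(0)=F(\theta_t)$ as free changes these numbers by at most one.

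**Passing to the Circle:** Put $s=(1-\cos\phi)/2$ and $z=e^{i\phi}$. We identify measures on $[0,1]$ with measures in $\phi\in[0,\pi]$, and with even measures on the unit circle. Let $m$ be normalized arc length on the circle. Lebesgue measure on $[0,1]$ becomes

$$\mu=\tfrac\pi2|\sin\phi|\,m,$$

or $\frac12\sin\phi\,d\phi$ on $[0,\pi]$. For a signed measure $\sigma$, let $\|\sigma\|$ be its total variation, and put

$$\hat\sigma(j)=\int z^{-j}d\sigma,\qquad[\sigma]_d=\max_{|j|\le d}|\hat\sigma(j)|.$$

A rule has degree $k$ exactly when $[\nu-\mu]_k=0$ almost surely. Note that $\hat\mu(j)=\mathcal O(j^{-2})$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

A *Blaschke product of degree $d$* is a unimodular constant times $d$ factors $b_a(z)=(z-a)/(1-\bar az)$ with $|a|<1$. We use the following classical facts.

**Proposition 2.**

1. (Clark measures [14, Ch. 9].) *Let $\Theta$ be a Blaschke product of degree $d$ with $\Theta(0)=0$. As $\varrho\uparrow1$, the measures $(1+2\operatorname{Re}\sum_{l\ge1}\varrho^l\Theta^l)\,m$ converge weakly to a probability measure $\kappa_\Theta$ on the $d$ solutions of $\Theta=1$.*

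2. ([12, Thm. 8.21.13].) *Fix $c>0$ and $\alpha\in\{0,1\}$. Uniformly for $c/n\le\phi\le\pi-c/n$, the Jacobi polynomials satisfy*
$$\mathsf P_n^{(\alpha,\alpha)}(\cos\phi)=\frac{(2/\sin\phi)^{\alpha+1/2}}{\sqrt{\pi n}}\Big\{\cos\big((n+\alpha+\tfrac12)\phi-(2\alpha+1)\tfrac\pi4\big)+\mathcal O\big(\tfrac1{n\sin\phi}\big)\Big\}.$$

3. (Selberg's polynomials [13, Ch. 1].) *For every arc $I$ there are trigonometric polynomials $S^-\le1_I\le S^+$ of degree at most $n$ with $\int(S^+-S^-)\,dm=2/(n+1)$.*

## 3 DEGAUSS and Its Analyses

At each iteration, the method draws an independent copy $\nu_t$ of the rule in Theorem 1 and sets

$$\bar F_t=\int_0^1F\big(\theta_t-2\eta sF(\theta_t)\big)\,\nu_t(ds),\qquad\theta_{t+1}=\theta_t-\eta\bar F_t.\tag{DEGAUSS}$$

### 3.1 The Price of Debiasing

**Theorem 1.** *For all sufficiently large $k$ and all $\varepsilon\in[1/k,1]$, there is an unbiased rule of degree $k$ with negative mass at most $\varepsilon$ and at most*

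$$\frac k2+C\big(\log k+\log^2(1/\varepsilon)\big)$$

*nodes.*

The proof is in Appendix C.1. The choice $\varepsilon=e^{-\sqrt{\log k}}$ gives $k/2+\mathcal O(\log k)$ nodes and $\sum_i|w_i|=1+o(1)$.

**Theorem 2.** *For all sufficiently large $k$ there is a polynomial $\psi$ with the following property. Every estimator of degree $k$ with at most $k/2+c\log k$ evaluations almost surely returns, on input $\psi$, a value strictly greater than $\int_0^1\psi$. Consequently,*

$$N(k)=\frac k2+\Theta(\log k).$$

The proof is in Appendix C.2.

**Remark 1.** The proof also applies to any positive multiple of $\psi$ plus a linear function. Take $\theta_t=0$ and $F(\theta)=1+\theta+\lambda(\psi(-\theta/(2\eta))-\psi(0))$ on the segment, with $\lambda>0$ small. This $F$ extends to the derivative of a smooth strongly convex function. Thus the obstruction already occurs in one-dimensional convex minimization.

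**Remark 2.** The number of evaluations is bounded in every realization. With unrestricted weights, a bound on the expected number would be trivial to meet. One could use the Gauss rule and, with a small probability $q$, add $1/q$ times the difference between an unbiased rule of degree $k$ and the Gauss rule.

### 3.2 The Role of Negative Weights

**Theorem 3.** *For sufficiently large $k$, uniformly in $\varepsilon\in[1/k,1]$,*

$$N(k,\varepsilon)=\frac k2+\Theta\big(\log k+\log^2(1/\varepsilon)\big).$$

The proof is in Appendix C.2. In particular, a logarithmic price is possible exactly when the permitted negative mass is at least $e^{-\mathcal O(\sqrt{\log k})}$. Convex combinations of operator values, such as those in [1], cannot attain it.

### 3.3 Application to Root-Finding and Min-Max Games

**Theorem 4.** *Let $F$ be monotone and $L$-Lipschitz. Run (DEGAUSS) with any unbiased rule of degree $k\ge1$ and negative mass at most $\varepsilon$. Suppose that*

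$$C_\eta:=1-\tfrac23\eta L-(1+4\varepsilon)^2\eta^2L^2>0.$$

*Then for every zero $\theta^*$ of $F$,*

$$\frac1{T+1}\sum_{t=0}^T\mathbb E\|F(\theta_t)\|^2\le\frac{\|\theta_0-\theta^*\|^2}{C_\eta\eta^2(T+1)}.$$

*If $F=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$ for a convex-concave $\mathcal L$, let $(\hat x,\hat y)$ be the average of $\theta_t-\eta F(\theta_t)$ over $0\le t\le T$. Then for every $\theta=(x,y)$,*

$$\mathbb E\big[\mathcal L(\hat x,y)-\mathcal L(x,\hat y)\big]\le\frac{\|\theta_0-\theta\|^2}{2\eta(T+1)}.$$

The proof is in Appendix C.3. The case $\varepsilon=0$ covers RAMPAGE+ for $\eta L<0.72$. The corresponding ranges in [1] end at about $0.35$ and $0.37$, but the bounds there hold for every realization.

**Remark 3.** A negative weight also helps at the cost of RAMPAGE+ itself. Draw $(a,b)\in[0,\frac23]\times[\frac23,1]$ with density proportional to $ab(b-a)$, and return

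$$g(0)+\frac{b-2/3}{b-a}\cdot\frac{g(a)-g(0)}{2a}+\frac{2/3-a}{b-a}\cdot\frac{g(b)-g(0)}{2b}.$$

This is Skorokhod's two-point decomposition of the law $2s\,ds$, applied to $(g(s)-g(0))/(2s)$. It is unbiased and exact on quadratics, so two new evaluations give variance $\mathcal O(\eta^6)$ for smooth $F$. It also satisfies $\|\bar F_t-F(\theta_t)\|\le\eta L\|F(\theta_t)\|$, so the proof of Theorem 4 applies with $\varepsilon=0$ in $C_\eta$.

## 4 Conclusion

Exact unbiasedness costs $\Theta(\log k)$ evaluations beyond Gauss quadrature, and reaching this price requires a small amount of negative weight. The constants in our construction are large, so it improves on $k+1$ nodes only for large $k$. We do not claim a better worst-case complexity for monotone problems. The sharp constant in front of $\log k$ remains open.

# Appendix

## A Related Work

**Extragradient and Antithetic Sampling:** The target $\mathcal I_\gamma$ and its estimation by antithetic variates [3] are due to [1]. The proof of Theorem 4 follows the distance expansion used there.

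**Stochastic Quadrature:** Unbiased rules that are exact on polynomials are Haber's stochastic quadrature formulas [5]. Ermakov and Zolotukhin [4] reach degree $k$ with $k+1$ nodes, and the symmetric rules of Siegel and O'Brien [6] have comparable size. Later work treats stratification [7], low-degree rules on meshes [8], and least-squares rules [9, 10]. Nakatsukasa [9] points out that least-squares rules on random nodes lose the doubled degree of Gauss quadrature. Mixtures of exact rules with controlled bias are computed numerically in [11]. We know of no published unbiased rule of degree $k$ with $(1-c)k$ nodes for large $k$, and of no published lower bound that exceeds the Gauss count by an unbounded amount.

**Tools:** The description of positive rules through Blaschke products is classical; see [16]. Averaging Clark measures over their phase is due to Aleksandrov [14], and pairing rules with opposite errors is the idea of anti-Gaussian quadrature [17]. We also use the Dolph–Chebyshev window, windowed interpolation [18], endpoint corrections in the spirit of [19], and randomized telescoping as in [20]. Inequality (10) below is Newman's [15].

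## B Estimation Error: Proof of Proposition 1

Expand $g_t$ at $s=1/2$ to order $k$. The remainder has norm at most $M(\eta\|F(\theta_t)\|)^{k+1}/(k+1)!$. The rule and the integral agree on the Taylor polynomial, and their difference has total variation at most $2+2\varepsilon$. This gives the bound.

For the converse, $F\equiv1$ gives exactness on constants. For $F(\theta)=1+\theta^j$ and $\theta_t=0$, the mean squared error is then $(2\eta)^{2j}\,\mathbb E(\int s^jd\nu-\frac1{j+1})^2$. If $1\le j\le k$, this is $\mathcal O(\eta^{2k+2})$ only when it vanishes. ∎

## C Proofs of the Results Stated in Section 3

### C.1 Proof of Theorem 1

Throughout, $k$ is large and

$$K=\lfloor3k/2\rfloor,\qquad\tau=k^{-20},\qquad\ell=\frac{500\log k}k,\qquad\beta=\frac{\varepsilon}{\log^2k}.$$

Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d=\lfloor k/8\rfloor$, and define the window

$$w(\phi)=\frac{\mathsf T_d(1+\cos\phi-\cos\ell)^2}{\mathsf T_d(2-\cos\ell)^2}.$$

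It is a cosine polynomial of degree at most $k/4$, with $0\le w\le w(0)=1$. Since $2-\cos\ell\ge\cosh(\ell/2)$,

$$w(\phi)\le4e^{-d\ell}\le\tau^3\qquad\text{for }\ell\le|\phi|\le\pi.\tag{1}$$

The first lemma replaces $\mu$ by a measure with a rational density and a few endpoint nodes.

**Lemma 1.** *There are a cosine polynomial $P_0$ of degree at most $k/4$ and an even measure $\rho\ge0$ with $\mathcal O(\log k)$ atoms such that*

$$\max\{\tfrac2\pi|\sin\phi|,\tfrac1{7k}\}\le P_0\le2,\qquad|P_0'|\le2,$$

*and such that $\mu_0=(\sin^2\phi/P_0)\,m$ and $e_0=\mu-\mu_0-\rho$ satisfy $[e_0]_K\le\tau^2$ and $\|e_0\|\le C\ell^2$.*

*Proof.* From $1=\sum_j\hat w(j)$ and $|\hat w(j)|\le\hat w(0)$ we get $\hat w(0)\ge1/k$. By (1), $\hat w(0)/2\le\hat w(1)\le\hat w(0)$. Put

$$P_0=\frac2\pi\cdot\frac{|\sin|*w}{\hat w(1)}.$$

The upper bounds on $P_0$ and $|P_0'|$ follow at once. Since $\sin*\,w=\hat w(1)\sin$, we have $P_0\ge\frac2\pi|\sin\phi|$. The probability density $w/\hat w(0)$ is at most $k$. It therefore gives mass at most $1/2$ to any translate of the set $\{|\sin\phi|\le1/(2k)\}$, and so $P_0\ge1/(7k)$.

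The measure $\mu-\mu_0$ has the nonnegative density

$$\frac{\pi|\sin\phi|}{2P_0}\Big(P_0-\frac2\pi|\sin\phi|\Big).$$

By (1), this is at most $Ck\tau^3$ on $[\ell,\pi-\ell]$. On each of $[0,\ell]$ and $[\pi-\ell,\pi]$, the measure has mass at most $C\ell^2$.

Let $q=\lceil e^2K\ell\rceil=\mathcal O(\log k)$. By Carathéodory's theorem, each endpoint part can be replaced by a nonnegative measure on the same interval, with at most $q$ atoms and the same integrals of $1,\phi,\dots,\phi^{q-1}$. Let $\rho$ be the sum of the two replacements. By Taylor's theorem, the integral of $\cos j\phi$ with $|j|\le K$ changes by at most $C(K\ell)^q/q!\le Ce^{-q}\le\tau^3$. ∎

The second lemma samples a high-frequency measure while barely affecting low frequencies.

**Lemma 2.** *Let $\sigma$ be an even signed measure with $\|\sigma\|\le1$ and $[\sigma]_K\le\tau$. There is a random even signed measure $\xi$ with $\mathcal O(\log k)$ atoms such that $\mathbb E\xi=\sigma$ and, in every realization,*

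$$\|\xi\|\le C\|\sigma\|\log k,\qquad[\xi]_k\le4k\tau.$$

*Proof.* Let $V=w\sum_{|j|\le k+\lfloor k/4\rfloor}z^j$. Then $\deg V\le K$ and $|V|\le3kw$. Also $\hat V(j)=w(0)=1$ for $|j|\le k$.

Rotate the $3k$-th roots of unity by a uniform random angle, and let $\lambda$ put mass $V(\zeta)/(3k)$ at each resulting point $\zeta$. Then $\mathbb E\lambda=Vm$. Because $3k>k+K$, we have $\hat\lambda(j)=1$ for $|j|\le k$ in every realization.

Let $\lambda_0$ and $V_0$ be the restrictions of $\lambda$ and $V$ to $|\phi|\le\ell$. The measure $\lambda_0$ has $\mathcal O(\log k)$ atoms, each of absolute mass at most $1$, and $\|V_0\|_1\le C\log k$. By (1), both $\|\lambda-\lambda_0\|$ and $\|V-V_0\|_1$ are at most $3k\tau^3$. By Parseval's identity,

$$\|V_0*\sigma\|_1\le\|V\|_2[\sigma]_K+3k\tau^3\le3k\tau+3k\tau^3.$$

For a signed measure $\alpha\ne0$, draw a point from $|\alpha|/\|\alpha\|$ and place there the mass $\pm\|\alpha\|$, with the sign of $d\alpha/d|\alpha|$. Call this random atom $\langle\alpha\rangle$, and put $\langle0\rangle=0$. Its mean is $\alpha$.

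With independent draws, let $\xi$ be the even part of

$$\langle\sigma\rangle*(\delta_1-\lambda_0)+\langle(V_0*\sigma)\,m\rangle,$$

where $\delta_1$ is the unit mass at $z=1$. Its mean is $\sigma-(V_0*\sigma)m+(V_0*\sigma)m=\sigma$. The two bounds follow from the estimates above and from $[\delta_1-\lambda_0]_k\le3k\tau^3$. ∎

The third lemma supplies the main rule, which absorbs any small moment error $e$.

**Lemma 3.** *Let $e$ be an even signed measure with $[e]_k\le k^{-9}$. There is a random even measure $\nu_e\ge0$, with at most $k/2+C\log^2(1/\beta)$ nodes in $[0,\pi]$, such that:*

1. *$[\nu_e-\mu_0-e]_k=0$ in every realization.*
2. *$\|\mathbb E\nu_e-\mu_0\|\le C_1\beta+Ck^5[e]_k$, where $C_1$ is absolute.*
3. *For $|j|\le K$, we have $\mathbb E\hat\nu_e(j)=\hat\mu_0(j)+\Lambda_j(e)+\mathcal O(k^{17}[e]_k^2)$, where $\Lambda_j$ is a fixed linear map with $|\Lambda_j(e)|\le Ck^9[e]_k$.*

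*Proof.* **Matching the moments.** On real cosine polynomials of degree at most $k$, use the inner product

$$\langle p,q\rangle=\int pq\,\frac{\sin^2\phi}{P_0^2}\,dm.$$

By Bernstein's inequality, $|p|\ge\|p\|_\infty/2$ on an arc of length $1/k$. Hence $\|p\|_\infty^2\le Ck^3\langle p,p\rangle$. A linear functional bounded by $M\|p\|_\infty$ is therefore represented by a polynomial of supremum norm at most $Ck^3M$.

Let $Q_1$ represent $p\mapsto\int p\,de$. It is linear in $e$, and $\|Q_1\|_\infty\le Ck^4[e]_k$. Let $\mathcal N(Q)$ represent

$$p\mapsto\int p\,\frac{Q^2\sin^2\phi}{P_0^2(P_0-Q)}\,dm.$$

On a ball $\|Q\|_\infty\le R\le1/(14k)$, the map $\mathcal N$ is bounded by $Ck^4R^2$ and has Lipschitz constant $Ck^4R$. The contraction principle, with $R=2\|Q_1\|_\infty$, gives a solution of $Q=Q_1-\mathcal N(Q)$ with

$$\|Q\|_\infty\le Ck^4[e]_k,\qquad\|Q-Q_1\|_\infty\le Ck^{12}[e]_k^2.\tag{2}$$

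Put $P=P_0-Q$, so that $P\ge P_0/2$. Since $1/P=1/P_0+Q/P_0^2+Q^2/(P_0^2P)$, the measure $(\sin^2\phi/P)\,m$ has the same Fourier coefficients as $\mu_0+e$ for $|j|\le k$.

**The rule.** By the Fejér–Riesz theorem, $P=h(z)h(1/z)$, where $h$ is a real polynomial of degree $\deg P$ with no zeros in the closed disk and $h(0)>0$. Then

$$B=z^{k+3}\,h(1/z)/h(z)$$

is a Blaschke product of degree $k+3$. It vanishes at $0$ to order $k+3-\deg P$.

Let $U=\log(1/\beta)$ and $r=\lceil39U^2\rceil+2$. Draw $v_1,\dots,v_r$ independently and uniformly from $[-U,U]$, and draw an independent fair sign. Define

$$f=\prod_{i=1}^rb_{\tanh(v_i/2)},\qquad\Theta=\pm Bf,\qquad\nu_e=\frac{\sin^2\phi}P\,\kappa_\Theta.$$

This measure is even, because $\Theta$ has real coefficients. It has no mass at $\pm1$, so it has at most $(k+3+r)/2$ nodes in $[0,\pi]$. It depends weakly continuously on the $v_i$ and on the Fourier coefficients of $e$ up to order $k$. In particular, it is measurable when $e$ is random.

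**Claim 1.** On the circle,

$$\Theta^l/P=\pm z^{k+3}f\,\Theta^{l-1}/h^2\qquad(l\ge1).\tag{3}$$

The right side is analytic in the closed disk, and it vanishes at $0$ to order at least $k+3+(l-1)(k+3-\deg P)$. For $|j|\le k$, the function $z^{-j}\sin^2\phi$ has degree at most $k+2$. It therefore integrates to zero against (3) and against its conjugate. Proposition 2(1) now gives Claim 1.

**Claim 2.** Fix $\phi\in(0,\pi)$ with $\cos\phi=\tanh y$ and $|y|<U-1$. For $a=\tanh(v/2)$,

$$\frac{\partial}{\partial v}\arg b_a(e^{i\phi})=\frac{(1-a^2)\sin\phi}{1-2a\cos\phi+a^2}=\frac1{\cosh(v-y)}.$$

For uniform $v$, this argument thus has a density between $1/(2U)$ and $e^{2U}$ on its range. The range is an interval of length less than $\pi$ and at least $2\arctan(\sinh1)>\pi/2$.

The law of the argument therefore dominates $\pi/(4U)$ times a uniform law on an interval of length $\pi/2$. At nonzero frequencies, the Fourier coefficients of that uniform law have modulus at most $2\sqrt2/\pi$. Together with Parseval's identity, this gives

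$$|\mathbb Eb_a^l|\le1-\frac1{13U}\quad(l\ge1),\qquad\sum_{l\ge1}|\mathbb Eb_a^l|^2\le2\pi e^{2U}.$$

By independence, $\sum_{l\ge1}|\mathbb Ef^l|\le2\pi e^{2U}e^{-3U}=2\pi\beta$.

By Proposition 2(1), $\mathbb E\kappa_\Theta$ has density $1+\mathcal O(\beta)$ on the open set $\{|\cos\phi|<\tanh(U-1)\}$. The complement has $m$-measure $\mathcal O(\beta)$. Both measures have total mass one, so $\|\mathbb E\kappa_\Theta-m\|\le C\beta$. Claim 2 follows from $\sin^2\phi/P\le\pi$ and $\|Q/P_0\|_\infty\le Ck^5[e]_k$.

**Claim 3.** Let $u=\log(P/P_0)$, and let $\tilde u$ be its conjugate function. Let $B_0$ be the Blaschke product built from $P_0$ in the same way as $B$. Then $B=B_0e^{-i\tilde u}$ on the circle.

For $|j|\le K$, the terms with $l>k$ contribute nothing to $\hat\nu_e(j)$, by (3). The random sign removes the odd $l$. Therefore

$$\mathbb E\hat\nu_e(j)=\int z^{-j}e^{-u}\Big(1+2\operatorname{Re}\sum_{\substack{2\le l\le k\\ l\text{ even}}}B_0^l\,e^{-il\tilde u}\,\mathbb Ef^l\Big)d\mu_0.\tag{4}$$

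At $u=0$ the right side equals $\hat\mu_0(j)$. Indeed, for $P=P_0$ and $l\ge2$, the function (3) vanishes to order at least $2(k+3)-k/4>K+2$.

The norm $\|u\|_W=\sum_j|\hat u(j)|$ is submultiplicative and bounds both $\|u\|_\infty$ and $\|\tilde u\|_\infty$. By the Cauchy–Schwarz inequality and Lemma 1,

$$\|1/P_0\|_W\le\|1/P_0\|_\infty+2\|(1/P_0)'\|_\infty\le Ck^2.$$

Hence (2) gives

$$\|u\|_W+\|Q_1/P_0\|_W\le Ck^7[e]_k,\qquad\|u+Q_1/P_0\|_W\le Ck^{15}[e]_k^2.$$

In each of the at most $k$ terms of (4), expand

$$e^{-u-il\tilde u}=1-u-il\tilde u+\mathcal O(k^2\|u\|_W^2),$$

and replace $u$ by $-Q_1/P_0$ in the linear part. The linear parts define $\Lambda_j(e)$, which is $\mathcal O(k^9[e]_k)$. The total error is $\mathcal O(k^{17}[e]_k^2)$. ∎

*Proof of Theorem 1.* Let $\mathcal C$ be the set of even signed measures $\sigma$ with

$$[\sigma]_k=0,\qquad[\sigma]_K\le\tau,\qquad\|\sigma\|\le4C_1\beta.$$

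Given $\sigma\in\mathcal C$, draw $\xi$ from Lemma 2 and put $e=e_0-\xi$. Then $[e]_k\le5k\tau$. Conditionally on $\xi$, draw $\nu_e$ from Lemma 3, and set

$$\nu^\sigma=\nu_e+\rho+\xi.$$

By Claim 1 of Lemma 3, $\nu^\sigma$ has degree $k$. Its negative mass is at most $\|\xi\|\le C\beta\log k\le\varepsilon$. It has at most $k/2+C(\log k+\log^2(1/\varepsilon))$ nodes. Its mean is

$$\mathbb E\nu^\sigma=\mu+\sigma+\sigma',\qquad\text{where }\sigma'=\mathbb E\nu_e-\mu_0-e_0.$$

We check that $2\sigma'\in\mathcal C$.

- Since $\nu^\sigma$ has degree $k$ and $[\sigma]_k=0$, we have $[\sigma']_k=0$.
- Since $[\mathbb Ee]_k=[e_0]_k\le\tau^2$, Claim 3 gives $[\sigma']_K\le Ck^{19}\tau^2\le\tau/2$.
- Since $\beta\ge1/(k\log^2k)$, Claim 2 gives $\|\sigma'\|\le C_1\beta+Ck^6\tau+C\ell^2\le2C_1\beta$.

Define $\sigma_0=0$ and $\sigma_{i+1}=-2\sigma_i'$. All these measures lie in $\mathcal C$. The final rule $\nu$ selects $i\ge0$ with probability $2^{-i-1}$ and then draws $\nu^{\sigma_i}$. It inherits the degree, the node count and the bound on negative mass. Its bias telescopes:

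$$\mathbb E\nu-\mu=\sum_{i\ge0}2^{-i-1}\big(\sigma_i-\tfrac12\sigma_{i+1}\big)=0.\qquad∎$$

### C.2 Proofs of Theorems 2 and 3

Both lower bounds come from a polynomial that all small rules overestimate. The nodes of such a rule determine a real rational function $f$ of low degree, and the error at frequencies near $2k$ measures $f^2$. A square is nonnegative on the real axis, so randomization cannot cancel this error.

**Lemma 4.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds whenever $1/k\le\varepsilon\le\varepsilon_0$. Some cosine polynomial $\psi$, depending only on $k$ and $\varepsilon$, satisfies $\int\psi\,d\nu>\int\psi\,d\mu$ for every deterministic rule $\nu$ of degree $k$ in either of these cases:*

(a) *$\nu$ has negative mass at most $\varepsilon$ and at most $k/2+c\log^2(1/\varepsilon)$ nodes;*

(b) *$\varepsilon=1/k$, and $\nu$ has arbitrary weights and at most $k/2+c\log k$ nodes.*

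*Proof.* Put

$$n=\lceil k/2\rceil,\qquad J=\lfloor\varepsilon^{-1/8}\rfloor,\qquad U=\tfrac19\log J.$$

Let $r=\lceil c\log^2(1/\varepsilon)\rceil$ in case (a), and $r=\lceil c\log k\rceil$ in case (b). The rule has degree $2n-1$ and at most $n+r$ nodes, and $J^8\le2n$. Taking $c$ and then $\varepsilon_0$ small, we may assume that $J$ is large, that $r\le U^2/\pi^2$, and that $2^{90r}\le k^{1/4}$ in case (b).

**Step 1: the phase of the nodes.** Write $x=\cos\phi$. At least $n$ weights are positive. Otherwise a nonzero polynomial $p(x)$ of degree below $n$ would vanish at all nodes of positive weight, and $\int p^2d\mu=\int p^2d\nu\le0$. So at most $r$ weights are negative.

The node polynomial $\omega(x)=\prod_i(x-x_i)$ has degree at most $n+r$. By exactness, it is orthogonal to all polynomials of degree below $n-r$. Thus it is a combination of the Legendre polynomials $\mathsf P_{n-r},\dots,\mathsf P_{n+r}$. The three-term recurrence and the identity $\mathsf P_{n-1}=x\mathsf P_n+(1-x^2)\mathsf P_n'/n$ give

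$$\omega=A_1\mathsf P_n+A_2\,(1-x^2)\mathsf P_n'/n,\qquad\deg A_1\le r,\quad\deg A_2\le r-1.$$

Equivalently, $\omega=\operatorname{Re}(E\Phi)$, where

$$E=A_1(x)-i\sin\phi\,A_2(x),\qquad\Phi=\mathsf P_n(x)+\tfrac in\sin\phi\,\mathsf P_n'(x).$$

The function $\Phi$ never vanishes, since the zeros of $\mathsf P_n$ are simple and interior. The function $E$ is a nonzero Laurent polynomial in $z$ of degree at most $r$, with real coefficients.

The rational function $f=-E(z)/E(1/z)$ has real coefficients and degree at most $2r$, and it is unimodular on the circle. Hence $f=f_1/f_2$ for Blaschke products of total degree at most $2r$. In particular,

$$\int|f'|\,dm\le2r,\qquad|\hat f(l)|\le2r/|l|\quad(l\ne0).\tag{5}$$

At a node where $E\ne0$, the equation $\omega=0$ says that $f=\bar\Phi/\Phi$. By Proposition 2(2) and $\mathsf P_n'=\frac{n+1}2\mathsf P_{n-1}^{(1,1)}$, the function $\Phi$ is a positive multiple of $e^{i((n+1/2)\phi-\pi/4)}+\mathcal O(1/(n\sin\phi))$ on $[1/n,\pi-1/n]$. So at every such node in $[0,\pi]$,

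$$f=iz^{-(2n+1)}+\mathcal O\big(\min\{1,1/(n\sin\phi)\}\big).\tag{6}$$

**Step 2: removing the exceptional nodes.** Let $Z$ consist of the points of the circle where $\nu$ has negative mass or $E$ vanishes. This set is symmetric, and $|Z|\le4r$. Put $M=\lfloor n/(8r)\rfloor$ and

$$\chi(z)=\prod_{\zeta\in Z}\Big(1-\Big|\frac1M\sum_{j=0}^{M-1}(z\bar\zeta)^j\Big|^2\Big).$$

This is a cosine polynomial of degree at most $n/2$. It takes values in $[0,1]$ and vanishes on $Z$. Also $\int(1-\chi)\,d\mu\le\frac\pi2|Z|/M\le Cr^2/n$. We claim that

$$\int z^j(1-\chi)\,d\nu=\mathcal O(J^{-4})\qquad(|j|\le5n).\tag{7}$$

In case (a), exactness gives $\int(1-\chi)\,d|\nu|\le\int(1-\chi)\,d\mu+2\varepsilon$, which proves (7).

In case (b), we may assume $j\ge0$. Write $j=lM+j_0$ with $0\le j_0<M$, so that $l\le80r$. Let $S(X)=\prod_{\zeta\in Z}(X-\zeta^M)$, and divide:

$$X^l=q(X)S(X)^2+R(X),\qquad\deg R<2|Z|.$$

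If $l<2|Z|$, then $q=0$. Otherwise $q$ is the complete homogeneous symmetric polynomial of degree $l-2|Z|$ in $X$ and the roots of $S^2$. In both cases $|q|\le\binom l{2|Z|}\le2^l$ on the circle.

The trigonometric polynomials $(1-\chi)z^{j_0}R(z^M)$ and $(1-\chi)|S(z^M)|^2$ have degree at most $3n/2$, so $\nu$ integrates them exactly. Moreover, the measure $|S(z^M)|^2\nu$ is nonnegative. Therefore

$$\Big|\int z^j(1-\chi)\,d(\nu-\mu)\Big|\le2^l\int(1-\chi)|S(z^M)|^2\,d(\nu+\mu)\le2^{l+1}4^{|Z|}\int(1-\chi)\,d\mu.$$

The integral in (7) is thus at most $C2^{90r}r^2/n=\mathcal O(k^{-1/2})$ in modulus, which proves (7).

**Step 3: two moment identities.** The nonnegative measures $\chi\nu$ and $\chi\mu$ agree on trigonometric polynomials of degree at most $n$. By Proposition 2(3), they differ by at most $\pi/n$ on every arc. Integration by parts gives, for absolutely continuous $G$ on $[0,\pi]$,

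$$\Big|\int G\chi\,d\nu-\int G\,d\mu\Big|\le\frac Cn\Big(r^2\|G\|_\infty+\int_0^\pi|G'|\,d\phi\Big).$$

In particular, the error term in (6) has $\chi\nu$-integral $\mathcal O(r^2/n)$.

Let $0\le j\le J+1$. In the left sides below, insert $\chi$ using (7), substitute (6), and apply the last inequality together with (5). With all integrals over $[0,\pi]$, we obtain

$$\int\cos\big((2n+1-j)\phi\big)\,d\nu=\int\operatorname{Im}(z^jf)\,d\mu+\mathcal O(J^{-4}),\tag{8}$$

$$-\int\cos(j\phi)\cos\big((4n+2)\phi\big)\,d\nu=\int\cos(j\phi)\operatorname{Re}(f^2)\,d\mu+\mathcal O(J^{-4}).\tag{9}$$

**Step 4: $f$ is nearly analytic in the disk.** The Fourier coefficients of $f$ are real. Hence the integral on the right of (8) equals $\frac\pi4(\hat f(1-j)-\hat f(-1-j))$. For $j\ge2$, exactness shows that the left side is $\hat\mu(2n+1-j)=\mathcal O(n^{-2})$. Thus

$$\hat f(-l)-\hat f(-l-2)=\mathcal O(J^{-4})\qquad(1\le l\le J).$$

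Summing these differences and using (5) gives $|\hat f(-l)|\le Cr/J$ for $1\le l\le J$.

Split $f=f_++f_-$ into its nonnegative and negative frequencies. Using (5) again for $l>J$, we get $\|f_-\|_2\le CrJ^{-1/2}$. Since $J=e^{9U}$ and $r\le U^2$, it follows that $e^U\|f_-\|_2\le Ce^{-2U}$.

**Step 5: a square cannot be small.** Let $\zeta=\tanh(v/2)$ with $|v|\le U$, and let $\Pi_\zeta$ be the Poisson kernel at $\zeta$. It satisfies $\Pi_\zeta\le e^U$ and $|\Pi_\zeta'|\le2e^{2U}$. Apply the Poisson formula to $f_+^2$, $f_1=f_2f$ and $f_2f_+$. By Step 4,

$$\int\Pi_\zeta f^2\,dm=f_+(\zeta)^2+\mathcal O(e^{-2U}),\qquad f_1(\zeta)=f_2(\zeta)f_+(\zeta)+\mathcal O(e^{-2U}).$$

Since $f_+(\zeta)$ is real and $|f_2(\zeta)|\le1$,

$$\int\Pi_\zeta\operatorname{Re}(f^2)\,dm\ge\tfrac12|f_1(\zeta)|^2-Ce^{-2U}.$$

For $|a|<1$, put $\alpha=(1+a)/(1-a)$, which has positive real part. Then

$$|b_a(\zeta)|=\frac{|e^v-\alpha|}{|e^v+\bar\alpha|}\ge\Big|\tanh\frac{v-\log|\alpha|}2\Big|.$$

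Consequently,

$$\int_{\mathbb R}\log\frac1{|b_a(\tanh(v/2))|}\,dv\le\int_{\mathbb R}\log\coth\frac{|v|}2\,dv=\frac{\pi^2}2.\tag{10}$$

Since $\deg f_1\le2r$, Jensen's inequality shows that the average of $|f_1(\zeta)|^2$ over $v\in[-U,U]$ is at least $e^{-\pi^2r/U}\ge e^{-U}$. Let $W$ be the corresponding average of $\Pi_\zeta$. Then

$$\int W\operatorname{Re}(f^2)\,dm\ge\tfrac12e^{-U}-Ce^{-2U}.\tag{11}$$

**Step 6: the test polynomial.** The even function

$$H_0=\frac{2W}{\pi\max\{|\sin\phi|,e^{-3U}\}}$$

is bounded by $e^{4U}$ and has Lipschitz constant $Ce^{7U}$. By Jackson's theorem, some cosine polynomial $H$ of degree at most $J$ satisfies $\|H-H_0\|_\infty\le Ce^{7U}/J=Ce^{-2U}$. Therefore

$$\int\big|\tfrac\pi2|\sin\phi|\,H-W\big|\,dm\le Ce^{-2U}.$$

The absolute values of the coefficients of $H$ sum to at most $CJe^{4U}\le CJ^2$.

Set $\psi=-H\cos((4n+2)\phi)$, which depends only on $k$ and $\varepsilon$. By (9) and (11), $\int\psi\,d\nu\ge\frac12e^{-U}-Ce^{-2U}$. On the other hand, $|\int\psi\,d\mu|\le CJ^2/n^2\le Ce^{-2U}$. Since $U$ is large, the lemma follows. ∎

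*Proof of Theorem 2.* Take $\psi$ from Lemma 4(b), regarded as a polynomial in $s$. Fix a seed for which the estimator is exact on polynomials of degree at most $k$. Let $X$ be the set of points it evaluates on input $\psi$.

Since $|X|\le k+1$, some polynomial $p$ of degree at most $k$ agrees with $\psi$ on $X$. Let $q$ be any polynomial of degree at most $k$ that vanishes on $X$. The inputs $\psi$, $p$ and $p+q$ produce the same run. The output is therefore $\int_0^1p$, and $\int_0^1q=0$.

It follows that integration of polynomials of degree at most $k$ is a linear function of their values on $X$. In other words, $X$ carries a rule $\nu$ of degree $k$. The output equals $\int p\,d\nu=\int\psi\,d\nu$, which exceeds $\int_0^1\psi$ by Lemma 4(b).

The estimator is therefore biased, so $N(k)>k/2+c\log k$. Theorem 1 with $\varepsilon=1$ gives the matching upper bound. ∎

*Proof of Theorem 3.* The upper bound is Theorem 1. Theorem 2 gives $N(k,\varepsilon)>k/2+c\log k$. For $\varepsilon\le\varepsilon_0$, applying Lemma 4(a) to each realization gives $N(k,\varepsilon)>k/2+c\log^2(1/\varepsilon)$, and we average the two bounds. For $\varepsilon>\varepsilon_0$, the term $\log^2(1/\varepsilon)$ is bounded and is absorbed by $\log k$. ∎

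### C.3 Proof of Theorem 4

Write $F_t=F(\theta_t)$ and $p_s=\theta_t-2\eta sF_t$, and let $\mathbb E_t$ denote expectation given $\theta_t$. Unbiasedness gives, for every $\theta$,

$$\begin{aligned}\mathbb E_t\|\theta_{t+1}-\theta\|^2={}&\|\theta_t-\theta\|^2-2\eta\int_0^1\langle F(p_s),p_s-\theta\rangle\,ds+\eta^2\big(\mathbb E_t\|\bar F_t-F_t\|^2-\|F_t\|^2\big)\\&-2\eta^2\int_0^1(2s-1)\langle F(p_s)-F(p_{1/2}),F_t\rangle\,ds.\end{aligned}$$

Since $\|F(p_s)-F(p_{1/2})\|\le\eta L|2s-1|\,\|F_t\|$, the last term is at most $\frac23\eta^3L\|F_t\|^2$.

The rule has degree at least one, so $\sum_iw_i=1$ and $\sum_i|w_i|s_i\le\frac12+2\varepsilon$. Hence $\|\bar F_t-F_t\|\le(1+4\varepsilon)\eta L\|F_t\|$. We conclude that

$$C_\eta\eta^2\|F_t\|^2+2\eta\int_0^1\langle F(p_s),p_s-\theta\rangle\,ds\le\|\theta_t-\theta\|^2-\mathbb E_t\|\theta_{t+1}-\theta\|^2.$$

For $\theta=\theta^*$, the integral is nonnegative by monotonicity. Taking expectations and summing over $t$ proves the first bound.

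For a game, define $\Delta(x',y')=\mathcal L(x',y)-\mathcal L(x,y')$. This function is convex, and $\Delta(p_s)\le\langle F(p_s),p_s-\theta\rangle$. Drop the term containing $C_\eta$, take expectations, and sum over $t$. Since $\int_0^1p_s\,ds=\theta_t-\eta F_t$, Jensen's inequality in $s$ and $t$ proves the second bound. ∎
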